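\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\Ical}{\mathcal I}
\newcommand{\Rcal}{\mathcal R}
\DeclareMathOperator{\im}{Im}

\title[The First Order Criterion for Equilateral Small Polygons]{A Short Proof of the First Order Criterion\\ for Equilateral Small Polygons}
\author{Claude}
\date{Autonomous unpublished manuscript}
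\subjclass[2020]{Primary 52A40; Secondary 52A10, 52C25}
\keywords{Small polygons, equilateral polygons, local maximality, Lagrange multipliers, infinitesimal rigidity, Maxwell liftings}

\begin{document}

\begin{abstract}
Ayala Hoffmann and Ayala Coppola showed that an equilateral small polygon which is infinitesimally rigid and has strictly positive diameter multipliers is a strict local maximiser of perimeter modulo Euclidean motions. We prove this criterion in a few lines: once one side is pinned, the multipliers define a norm, and the loss of perimeter equals the norm of the displacement up to a quadratic error.

We also replace the interval arithmetic in their applications by plane geometry. Both hypotheses hold for every strictly convex equilateral small polygon with at least four sides and a connected diameter graph. This covers Bingane and Audet's polygons $A_n$, for all $n=2^s\geq16$, and their polygon $Z_{32}$. The same construction of multipliers applies to $Z_{64}$. For $Z_{32}$ and $Z_{64}$ we use the published solutions of the equations that define them.
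\end{abstract}
\maketitle

\section{Introduction}

How can one tell that an equilateral polygon of diameter one has a longer perimeter than its neighbours? This is the local form of a classical problem. A polygon is \emph{small} if its diameter is at most one. Reinhardt~\cite{reinhardt} bounded the perimeter of a convex small $n$-gon by $2n\sin(\pi/2n)$, and equilateral polygons attain his bound unless $n$ is a power of two. The equilateral problem was taken up by Vincze~\cite{vincze}, and the octagon was settled by Audet, Hansen, Messine and Perron~\cite{octagon}. For $n=2^s\geq16$ it is open. Improving on Mossinghoff~\cite{mossinghoff}, Bingane and Audet~\cite{BA} constructed a family $A_n$ of nearly optimal equilateral polygons, and two polygons $Z_{32}$ and $Z_{64}$ that do better still.

Ayala Hoffmann and Ayala Coppola~\cite[Theorem~3.5]{AA} recently gave a criterion for strict local maximality. It has two hypotheses: the Lagrange multipliers of the diameters can be chosen strictly positive, and the sides and diameters make the polygon infinitesimally rigid. Their proof builds a slice with the implicit function theorem, extracts a limiting direction from a sequence of competitors, and excludes it by two results on a linearised cone. They then check the hypotheses for $A_{16}$, $A_{32}$, $A_{64}$, $Z_{32}$ and $Z_{64}$ with computer algebra and $256$-bit interval arithmetic.

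We simplify both parts. Our proof of the criterion, Theorem~\ref{thm:criterion}, is direct. After one side is pinned, the absolute values of the linearised constraints, with those of the diameters weighted by their multipliers, add up to a norm $\|\cdot\|_*$. For a competitor with displacement $h$, the multiplier identity then reads
\[
\text{change of perimeter}=-\|h\|_*+O(\|h\|_*^2).
\]
This is the whole argument. It proves the full statement, with no convexity assumption, and shows in addition that the perimeter falls off linearly.

The rest of the paper verifies the hypotheses by hand. We list the diameters in order of direction. For the polygons above, consecutive diameters span isosceles triangles, except at one or two places where they are the diagonals of a trapezium. One affine function, read off from a trapezium, produces all the multipliers, and rigidity comes from the triangles. We find that every strictly convex equilateral small $n$-gon with $n\geq4$ and a connected diameter graph is a strict local maximiser (Corollary~\ref{cor:connected}), and that so are all the $A_n$, $Z_{32}$ and $Z_{64}$ (Theorem~\ref{thm:polygons}). Convexity and smallness of these polygons are proved on the way. From \cite{BA} we take their definitions, the solutions of the equations defining $Z_{32}$ and $Z_{64}$, and the comparison of perimeters. We do not recover the numerical margins of \cite{AA}, its uniqueness statements for the roots, or its explicit radius for $A_{16}$.

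Several ingredients are known. First order sufficient conditions go back to John~\cite{john}, their connection with linear growth is standard in optimisation~\cite{cromme,ward}, and the two hypotheses are those of Roth and Whiteley~\cite{rothwhiteley} for tensegrities. Pinning is a customary device in rigidity theory. The argument closest to our proof of the criterion is the one for the radius of $A_{16}$ in \cite[Theorem~6.4]{AA}. It passes to a nearest congruent copy and plays a singular value bound against a quadratic estimate of the linearised constraints. Putting the multipliers into the norm reduces that comparison to one identity. Recording which end of a turning diameter moves is an idea of Reinhardt; it also underlies the sign codes that Guo and Luo~\cite{guoluo} use for the problem without the equilateral condition. Our multipliers come from a lifting in the sense of Maxwell~\cite{maxwell}, carried out on a M\"obius band; see \cite{kss} for liftings of surfaces and their monodromy.

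Section~\ref{sec:setup} fixes notation and Section~\ref{sec:criterion} proves the criterion. Section~\ref{sec:sweeps} describes the turning diameter, Section~\ref{sec:multipliers} constructs the multipliers and proves rigidity, and Section~\ref{sec:polygons} treats the polygons of Bingane and Audet.

\section{Polygons and Linearised Constraints}
\label{sec:setup}

We identify the plane with $\CC$, with inner product $\langle z,w\rangle=\operatorname{Re}(z\bar w)$. Vertices are indexed modulo $n\geq3$. A \emph{motion} is an orientation preserving isometry of the plane.

\begin{definition}
An \emph{equilateral $n$-gon} is a pair $(p,\ell)\in\CC^n\times(0,\infty)$ with $|p_{j+1}-p_j|=\ell$ for all $j$. Its perimeter is $n\ell$. It is \emph{small} if $|p_j-p_k|\leq1$ for all $j,k$. The pairs $\{j,k\}$ with $|p_j-p_k|=1$ are then its \emph{diameters}, and they form the edge set $E(p)$ of its \emph{diameter graph}. It is \emph{strictly convex} if the $p_j$ are distinct extreme points of their convex hull, in anticlockwise order.
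\end{definition}

Let $(p,\ell)$ be equilateral and small, and put $s_j=(p_{j+1}-p_j)/\ell$. The differentials at $(p,\ell)$ of the functions $|q_{j+1}-q_j|-m$ and $|q_k-q_j|$ of $(q,m)$, for $\{j,k\}\in E(p)$, are the linear forms
\[
S_j(h)=\langle s_j,v_{j+1}-v_j\rangle-\eta,
\qquad
D_{jk}(h)=\langle p_k-p_j,v_k-v_j\rangle
\]
in $h=(v,\eta)\in\CC^n\times\R$.

\begin{definition}
The \emph{active equality space} $\Ical$ is the common kernel of all the $S_j$ and $D_{jk}$. It contains the space $\Rcal$ of \emph{infinitesimal motions}, the pairs $(v,0)$ with $v_j=w+i\omega p_j$ for some $w\in\CC$ and $\omega\in\R$.
\end{definition}

\section{The First Order Criterion}
\label{sec:criterion}

The following is \cite[Theorem~3.5]{AA}, with a linear rate added.

\begin{theorem}
\label{thm:criterion}
Let $(p,\ell)$ be an equilateral small $n$-gon such that
\begin{enumerate}[label=\textup{(\roman*)}]
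\item there are multipliers $\alpha_j\in\R$ and $\lambda_{jk}>0$ with
\begin{equation}
\label{eq:identity}
n\eta=\sum_j\alpha_jS_j(h)+\sum_{\{j,k\}\in E(p)}\lambda_{jk}D_{jk}(h)
\qquad\text{for all }h=(v,\eta);
\end{equation}
\item $\Ical=\Rcal$.
\end{enumerate}
Then there is $c>0$ such that every equilateral small $n$-gon $(q,m)$ close enough to $(p,\ell)$ satisfies $m\leq\ell-c\|gq-p\|$ for some motion $g$. In particular $m\leq\ell$, with equality exactly when $q$ is the image of $p$ under a motion.
\end{theorem}

\begin{proof}
The subspace $H=\{(v,\eta):v_0=0,\ v_1\in\R s_0\}$ meets $\Rcal$ only in $0$. So, by (ii),
\[
\|h\|_*=\sum_j|S_j(h)|+\sum_{\{j,k\}\in E(p)}\lambda_{jk}|D_{jk}(h)|
\]
is a norm on $H$. Replace $q$ by its image under the motion $g(z)=p_0+ms_0(z-q_0)/(q_1-q_0)$, which tends to the identity as $(q,m)\to(p,\ell)$. Then $h=(q-p,m-\ell)$ lies in $H$.

Both polygons are equilateral, so $S_j(h)=O(\|h\|_*^2)$ by Taylor's formula. Since $q$ is small, $D_{jk}(h)=\langle p_k-p_j,q_k-q_j\rangle-1\leq0$. Hence \eqref{eq:identity} reads
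\[
n(m-\ell)=-\|h\|_*+O(\|h\|_*^2),
\]
which is at most $-\tfrac12\|h\|_*$ for small $h$. As all norms on $H$ are equivalent, the theorem follows.
\end{proof}

We call a polygon with the last property of the theorem a \emph{strict local maximiser}. The remaining sections are needed only for the applications.

\section{Sweeps}
\label{sec:sweeps}

Let $(p,\ell)$ be an equilateral $n$-gon with $\ell<1$, not yet assumed small or convex. Write $\ell=2\sin(t/2)$ with $0<t<\pi/3$.

\begin{definition}
A \emph{sweep} is a $2N$-periodic sequence $(b_k)$ of labelled vertices with two properties. First, it goes once round the polygon in a period, and at \emph{step} $k$, from $b_{k-1}$ to $b_k$, it either stays or advances to the next vertex. Second, with $a_k=b_{k+N}$,
\[
u_k:=b_k-a_k=e^{i\theta_k},\qquad \theta_{k-1}<\theta_k,\qquad\theta_{k+N}=\theta_k+\pi .
\]
\end{definition}

Thus a unit segment $a_kb_k$ turns anticlockwise, and at each step at least one of its ends advances. If only one does, the step is a \emph{triangle}, with sides $1,1,\ell$, and $\theta_k-\theta_{k-1}=t$. If both do, it is a \emph{gap}; see Figure~\ref{fig:steps}. We count steps modulo $N$. In $N$ steps the two ends together cover every side once, so $N\geq2$ and there are $n-N$ gaps.

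\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=2.7,every node/.style={font=\small}]
\draw (0.234,0.643)--(1,0)--(0,0)--(0.766,0.643);
\draw[very thick] (0,0)--(0.234,0.643) (1,0)--(0.766,0.643);
\draw[dotted] (0.234,0.643)--(0.5,1.374)--(0.766,0.643);
\node[left] at (0,0) {$a_k=a_{k+1}$};
\node[right] at (1,0) {$b_{k-1}=b_k$};
\node[left] at (0.234,0.643) {$a_{k-1}$};
\node[right] at (0.766,0.643) {$b_{k+1}$};
\node[above] at (0.5,1.374) {$X_k$};
\begin{scope}[shift={(2.8,0.5)}]
\draw (-0.46,0.287)--(0.36,-0.287) (-0.36,-0.287)--(0.46,0.287);
\draw[very thick] (-0.46,0.287)--(-0.36,-0.287) (0.36,-0.287)--(0.46,0.287);
\node[left] at (-0.46,0.287) {$a_{k-1}$};
\node[left] at (-0.36,-0.287) {$a_k$};
\node[right] at (0.36,-0.287) {$b_{k-1}$};
\node[right] at (0.46,0.287) {$b_k$};
\end{scope}
\end{tikzpicture}
\caption{Two triangle steps forming a zigzag (left) and a gap (right). Thick segments are sides; thin solid segments have length one.}
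\label{fig:steps}
\end{figure}

At a gap $k$ write $\theta_{k-1}=\psi-\varphi$ and $\theta_k=\psi+\varphi$, so that $0<\varphi<\pi/2$. The vectors $b_k-b_{k-1}$ and $a_{k-1}-a_k$ have length $\ell$ and sum $u_k-u_{k-1}=2ie^{i\psi}\sin\varphi$. So for some $\gamma\in(-\pi/2,\pi/2)$,
\begin{equation}
\label{eq:gap}
b_k-b_{k-1}=i\ell e^{i(\psi-\gamma)},\qquad
a_{k-1}-a_k=i\ell e^{i(\psi+\gamma)},\qquad
\ell\cos\gamma=\sin\varphi .
\end{equation}
With $x=\ell\sin\gamma$, this gives
\begin{equation}
\label{eq:bases}
b_k-a_{k-1}=(\cos\varphi+x)e^{i\psi},\qquad
b_{k-1}-a_k=(\cos\varphi-x)e^{i\psi}.
\end{equation}
We call the sweep \emph{admissible} if $\varphi>t$ at every gap. Then $\ell\cos\gamma>\sin t=\ell\cos(t/2)$, that is,
\begin{equation}
\label{eq:key}
|\gamma|<t/2 .
\end{equation}
This inequality is the source both of smallness and of positive multipliers.

\begin{lemma}
\label{lem:small}
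A polygon with an admissible sweep is strictly convex and small, and its diameters are the $N$ segments $a_kb_k$.
\end{lemma}

\begin{proof}
If $b$ advances at step $k$, then $b_k-b_{k-1}=i\ell e^{i\nu}$ with $\theta_{k-1}<\nu<\theta_k$. Indeed, $\nu$ is the midpoint of this interval at a triangle and is $\psi-\gamma$ at a gap. The directions of the sides therefore increase strictly through one full turn, so the closed polygon is strictly convex, with outer normals $e^{i\nu}$.

It follows that for $\theta\in[\theta_{k-1},\theta_k]$ the only vertices that can maximise $\langle\cdot,e^{i\theta}\rangle$ are $b_{k-1},b_k$, and the only ones that can minimise it are $a_{k-1},a_k$. Two vertices at greatest distance are extreme in the direction joining them. So they form a pair $a_k,b_k$ or one of the pairs in \eqref{eq:bases}. The latter are at distance at most $\cos\varphi+|x|<\cos t+\ell\sin(t/2)=1$.
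\end{proof}

\section{Explicit Multipliers and Rigidity}
\label{sec:multipliers}

Until Corollary~\ref{cor:connected}, $(p,\ell)$ has a fixed admissible sweep, and (i), (ii) are the hypotheses of Theorem~\ref{thm:criterion}.

\subsection{Multipliers from an affine function}
Define the points
\begin{equation}
\label{eq:X}
X_k=\frac{a_k+b_k}2+\frac i2\cot\frac t2\;u_k
=a_k+\frac{u_k}{1-e^{it}}
=b_k+\frac{u_k}{e^{-it}-1}.
\end{equation}
Call $k$ a \emph{zigzag} if $b_{k-1}=b_k$ and $a_k=a_{k+1}$. Since $|1-e^{it}|=\ell$, at a zigzag we have
\begin{equation}
\label{eq:zigzag}
X_k=a_k+\ell^{-2}(a_{k-1}-a_k)=b_k+\ell^{-2}(b_{k+1}-b_k).
\end{equation}
An affine function $F\colon\CC\to\R$ \emph{splits} at a gap if it is a sum of two affine functions, one vanishing on each of the two sides of the gap.

\begin{proposition}
\label{prop:multipliers}
Suppose that an affine function $F$ splits at every gap, is positive at every vertex, and is positive at $X_k$ for every zigzag $k$. Then \textup{(i)} holds.
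\end{proposition}

\begin{proof}
For $k=1,\dots,N$ choose an affine function $B_k$ that vanishes at $b_{k-1},b_k$ and agrees with $F$ at $a_{k-1},a_k$. At a triangle this is interpolation at three points, and at a gap it is the splitting. The rule $B_{k+N}=F-B_k$ extends the choice to all $k$. As $B_k-B_{k+1}$ vanishes at $a_k$ and $b_k$, there are real numbers $\lambda_k=\lambda_{k+N}$ with
\begin{equation}
\label{eq:lift}
B_k(z)-B_{k+1}(z)=\lambda_k\langle iu_k,z-b_k\rangle .
\end{equation}

We claim that $\lambda_k>0$. Suppose that $b$ advances at both steps $k$ and $k+1$. The function $B_k$ vanishes on the side $b_{k-1}b_k$ and is positive at the vertex $a_k$, so it is positive at $b_{k+1}$ by strict convexity. Also $\langle iu_k,b_{k+1}-b_k\rangle>0$, because $a_k,b_k,b_{k+1}$ are distinct vertices in anticlockwise order. Taking $z=b_{k+1}$ in \eqref{eq:lift} gives $\lambda_k>0$. If $a$ advances at both steps, apply this to $k+N$. In the remaining case $k$ or $k+N$ is a zigzag, say $k$. Then $B_k(X_k)=F(X_k)$ and $B_{k+1}(X_k)=0$ by \eqref{eq:zigzag}, so $\lambda_k=2\tan(t/2)F(X_k)>0$.

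Put $f_k=-i\nabla B_k$, so that $f_k-f_{k+1}=\lambda_ku_k$. If $b$ advances from $p_j$ to $p_{j+1}$ at step $k$, then $f_k=\beta_js_j$ for some real $\beta_j$. For $h=(v,\eta)$, write $v(p_j)=v_j$ and sum by parts:
\[
\sum_j\beta_j\bigl(S_j(h)+\eta\bigr)
=\sum_{k=1}^{2N}\langle f_k,v(b_k)-v(b_{k-1})\rangle
=\sum_{k=1}^{2N}\lambda_k\langle u_k,v(b_k)\rangle
=\sum_{k=1}^{N}\lambda_k\langle u_k,v(b_k)-v(a_k)\rangle .
\]
The choice $h=(p,\ell)$ shows that $\ell\sum_j\beta_j=\sum_{k=1}^N\lambda_k>0$. Multiplying the identity by $n/\sum_j\beta_j$ gives \eqref{eq:identity} with positive diameter multipliers.
\end{proof}

\subsection{Rigidity}

\begin{proposition}
\label{prop:rigidity}
If the sweep has at most two gaps, then \textup{(i)} implies \textup{(ii)}.
\end{proposition}

\begin{proof}
Let $(v,\eta)\in\Ical$. By \eqref{eq:identity}, $\eta=0$. At the two ends of the diameter $a_kb_k$, the velocity $v$ agrees with a unique field of the form $r_k(z)=w_k+i\omega_kz$, and $r_{k+N}=r_k$. It suffices to show that every difference $r=r_k-r_{k-1}$ is zero.

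If either end covers the side $p_jp_{j+1}$ at step $k$, then $S_j(v,0)=0$ gives $\langle s_j,r(p_j)\rangle=0$. For $r\neq0$ this says that the line of that side passes through the centre of the rotation $r$, or is perpendicular to $r$ if $r$ is a translation. At a triangle, $r$ vanishes at the fixed end, which is off that line, so $r=0$. The $N$ differences add up to zero. If they do not all vanish, there are therefore two gaps, with differences $r$ and $-r$, and the lines of their four sides are concurrent or parallel. This is impossible in a strictly convex polygon.
\end{proof}

\subsection{The affine function of a gap}
In the notation of \eqref{eq:gap}, put $\kappa=\tan\gamma$ and $\rho=\kappa\cot(t/2)$. Then $x=\kappa\sin\varphi$, and $|\rho|<1$ by \eqref{eq:key}.

\begin{lemma}
\label{lem:function}
Let step $k$ be a gap with $0\leq\psi\leq\pi/2-\varphi$, and let $G$ be the average of its four vertices. The function
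\[
F(z)=\cos\varphi\cos\psi+2\kappa\im(z-G)
\]
splits at this gap and is positive at every vertex. Moreover, taking the upper sign for the first point of each pair,
\begin{align}
F(X_k),\ F(X_{k+N})&=\cos\varphi\cos\psi+\kappa x\sin\psi\pm\rho\cos(\psi+\varphi),\label{eq:after}\\
F(X_{k-1}),\ F(X_{k-1+N})&=\cos\varphi\cos\psi-\kappa x\sin\psi\pm\rho\cos(\psi-\varphi).\label{eq:before}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{eq:bases}, the midpoints of $a_kb_k$ and $a_{k-1}b_{k-1}$ are $G+\frac x2e^{i\psi}$ and $G-\frac x2e^{i\psi}$. With \eqref{eq:X} this gives the four values. It also shows that, in the coordinates $z=G+e^{i\psi}(\xi+i\zeta)$, the functions $W_\pm=\cos\varphi+2\kappa\zeta\mp2\xi$ vanish on $b_{k-1}b_k$ and $a_{k-1}a_k$ respectively. They are positive at $G$, so each is positive at all vertices off its own side. The two sides share no vertex, as $\ell<1$. Finally,
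\[
2F=(\cos\psi-\kappa\sin\psi)W_++(\cos\psi+\kappa\sin\psi)W_- ,
\]
and the coefficients $\cos(\psi\pm\gamma)/\cos\gamma$ are positive because $|\gamma|<\varphi$.
\end{proof}

\begin{lemma}
\label{lem:monotone}
At a triangle step, $X_k-X_{k-1}$ equals $-u_{k-1}$ if $a$ stays and $-u_k$ if $b$ stays. Hence an affine function of $\im z$ is monotone on the points $X_k$ along any run of triangle steps in which $\im u_k$ keeps its sign.
\end{lemma}

\begin{proof}
Substitute $u_k=e^{it}u_{k-1}$ in the last two expressions of \eqref{eq:X}.
\end{proof}

\subsection{Connected diameter graphs}

\begin{theorem}
\label{thm:onegap}
An equilateral polygon with an admissible sweep having at most one gap satisfies \textup{(i)} and \textup{(ii)}, and so is a strict local maximiser.
\end{theorem}

\begin{proof}
If there is no gap, take $F=1$. Otherwise let step $0$ be the gap, rotate the polygon so that $\psi=0$, and take $F$ from Lemma~\ref{lem:function}. The vectors $u_0,\dots,u_{N-1}$ point upwards and $u_N,\dots,u_{2N-1}$ point downwards, so $F(X_k)$ is monotone on each of these two runs. Its values at their ends are $(1\pm\rho)\cos\varphi>0$, by \eqref{eq:after} and \eqref{eq:before}. In both cases $F(X_k)>0$ for all $k$, and Propositions~\ref{prop:multipliers} and~\ref{prop:rigidity} apply.
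\end{proof}

\begin{corollary}
\label{cor:connected}
Every strictly convex equilateral small $n$-gon with $n\geq4$ and a connected diameter graph satisfies \textup{(i)} and \textup{(ii)}, and so is a strict local maximiser.
\end{corollary}

\begin{proof}
Reinhardt's bound gives $n\ell<\pi$, so $\ell<1$. For an oriented diameter from $a$ to $b$, the function $\langle\cdot,b-a\rangle$ has $b$ as its only maximiser on the polygon and $a$ as its only minimiser. So the $2N$ oriented diameters, where $N=|E(p)|$, have distinct directions; list them as $a_kb_k$ in anticlockwise order of direction. As a direction makes a full turn, its maximiser goes once round the polygon. Every vertex lies on a diameter, so the sequence $(b_k)$ skips none and is a sweep.

At a gap no diameter has direction $e^{i\psi}$, so $\cos\varphi+|x|<1$ by \eqref{eq:bases}. Hence
\[
2-2\cos t=\ell^2=x^2+\sin^2\varphi<2-2\cos\varphi,
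\]
and the sweep is admissible. Connectedness gives $N\geq n-1$, so there is at most one gap.
\end{proof}

\section{The polygons \texorpdfstring{$A_n$, $Z_{32}$ and $Z_{64}$}{An, Z32 and Z64}}
\label{sec:polygons}

\subsection{The constructions}
The diameter graphs in \cite[Sections~3 and~4]{BA} are described by the following words.
\[
\begin{array}{lll}
\toprule
\text{polygon}&\text{word}&\text{length }K\\
\midrule
A_n\ (n=2^s\geq16)&(\mathsf{baababba})^{n/16}\text{ without its last letter}&n/2-1\\
Z_{32}&\mathsf b^5\mathsf a^8\mathsf{ba}&15\\
Z_{64}&(\mathsf{babaa})^2(\mathsf{ba})^5(\mathsf{bba})^2\mathsf b^3&29\\
\bottomrule
\end{array}
\]
Let $t\in(0,\pi/n)$ and $\ell=2\sin(t/2)$, and start from the segment with ends $a=p_0=0$ and $b=p_{n/2}=i$. For each letter, turn the segment anticlockwise through $t$, moving the named end and fixing the other. The moving end arrives at the next vertex. Then reflect in the imaginary axis, setting $p_{n-j}=-\bar p_j$. This gives $2K+1$ unit segments with directions $\pi/2+kt$, $|k|\leq K$, joined by triangle steps.

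For $A_n$ and $Z_{32}$ all vertices are now placed. All sides have length $\ell$ except possibly two, which are mirror images, and $t$ is chosen to give them length $\ell$ too. For $Z_{32}$ the solution is $t=0.0981744286\ldots$ \cite[Proposition~1]{BA}. For $A_n$ any solution in $(0,\pi/n)$ will do.

\begin{remark}
A solution exists for every $A_n$. The equation in \cite[Section~3]{BA} is $C(t)=0$, where $C(t)=w^2+\cos^2Kt-\ell^2$ and
\[
w=2\sin t-(2\cos t-1)\frac{\sin2t+\sin(K-1)t}{\cos2t}+\sin Kt .
\]
We have $C(0)=1$. At $t=\pi/n$ we have $w=(1-\cos t)(1-2\sin t/\cos2t)$, and so $C(t)=w^2-(1-\cos t)^2<0$.
\end{remark}

The polygon $Z_{64}$ has four more vertices,
\[
p_{50}=-\tfrac12+iy,\qquad p_{14}=p_{50}+1,\qquad p_{15}=p_{50}+e^{it},\qquad p_{49}=p_{14}-e^{-it},
\]
and $t,y$ solve $|p_{51}-p_{50}|=|p_{16}-p_{15}|=\ell$. The solution in \cite[Proposition~2]{BA} has
\begin{equation}
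\label{eq:t64}
t=0.04908735\ldots .
\end{equation}

\subsection{Strict local maximality}

\begin{theorem}
\label{thm:polygons}
The polygons $A_n$ for $n=2^s\geq16$, $Z_{32}$ and $Z_{64}$ are strictly convex and small, and satisfy \textup{(i)} and \textup{(ii)}. Each is therefore a strict local maximiser of perimeter among equilateral small polygons with the same number of sides.
\end{theorem}

\begin{proof}
For $A_n$ and $Z_{32}$, the $n-1$ unit segments and their reverses form a sweep with one gap, at which $2\varphi=\pi-(n-2)t>2t$. Apply Lemma~\ref{lem:small} and Theorem~\ref{thm:onegap}.

For $Z_{64}$ we obtain a sweep with $N=62$. Number it so that $(a_k,b_k)$ is
\[
(p_{49},p_{14}),\quad(p_{50},p_{14}),\quad(p_{50},p_{15}),\quad(p_{51},p_{16})
\qquad\text{for }k=-1,0,1,2,
\]
with $\theta_k=-t,\,0,\,t,\,\pi/2-29t$. The gaps are step $2$ and its mirror image, step $-1$. At step $2$ we have $\varphi=\pi/4-15t>t$ and $\psi=\varphi+t$. So the sweep is admissible and Lemma~\ref{lem:small} applies. Let $F$ be the function of Lemma~\ref{lem:function} for step $2$. It is invariant under the reflection, so it splits at both gaps. By Propositions~\ref{prop:multipliers} and~\ref{prop:rigidity}, it remains to show that $F(X_k)>0$ at the zigzags.

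The values \eqref{eq:after} are positive, because $\kappa x\geq0$, $|\rho|<1$ and $0<\cos(\psi+\varphi)<\cos\varphi\cos\psi$. So $F$ is positive at $X_2$ and $X_{64}$, and at their mirror images $X_{122}$ and $X_{60}$. By Lemma~\ref{lem:monotone}, $F(X_k)>0$ for $2\leq k\leq60$ and $64\leq k\leq122$.

The only other zigzag is $k=0$. Since $X_1-X_0=-u_0=-1$, formula \eqref{eq:before} gives
\[
F(X_0)=F(X_1)\geq\cos\varphi\cos\psi-\kappa^2-|\rho| .
\]
By \eqref{eq:t64}, $\varphi-t=\pi/4-16t$ lies between $4\cdot10^{-7}$ and $6\cdot10^{-7}$. Thus $t<\varphi<0.05$ and $\psi<0.1$, which gives $\cos\varphi\cos\psi>0.993$ and $\kappa^2<0.001$. Moreover $|\rho|\leq|x|/(1-\cos t)$ and $x^2=(1-\cos t)^2+\sin^2t-\sin^2\varphi$, so
\[
\rho^2\leq1-\frac{\sin(\varphi-t)\sin(\varphi+t)}{(1-\cos t)^2}
<1-\frac{3.9\cdot10^{-7}\cdot0.09}{0.00125^2}<0.98 .
\]
Hence $|\rho|<0.99$ and $F(X_0)>0$.
\end{proof}

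By \cite[Propositions~1 and~2]{BA}, $Z_n$ has a longer perimeter than $A_n$ for $n=32$ and $n=64$. We thus recover the conclusion of \cite{AA} that, for these two values of $n$, there are strict local maximisers with different perimeters.

\end{document}
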